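# A sharp inertia threshold for the projection and contraction method on the Gaussian Harker–Pang problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which inertial parameters $\alpha$ the inertial projection and contraction method of Thong, Vinh and Cho converges linearly on its random test problem. The operator is the $m\times m$ matrix $M=BB^T+S+D$, and the solution $0$ is interior. For Gaussian $B$ and $S$ and small $D$, we prove that, in any bounded region and as $m\to\infty$, the eigenvalues of $m^{-1/3}M$ are enclosed by the curve $x^4y^2=4x^3-1$ and approach each of its points. For step sizes with $\sigma=\lambda\|M\|\le1/3$, a viscosity map $\kappa x$ and a subexponentially decaying safeguard, we then find the worst rate over all starting points, with its exact constant. If $1-\alpha\sim c\,m^{-1/3}$, then with high probability every run converges linearly when $c^2>12\cdot5^{-5/3}\sigma(1-\sigma)$, and some run does not when $c>0$ is below this threshold. The classical tuning of the inertia from the smallest real part of an eigenvalue falls on the wrong side.

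## 1 Introduction

Consider a closed convex set $C\ne\emptyset$ in a real Hilbert space $H$ and a monotone, $L$-Lipschitz operator $A:H\to H$. The *variational inequality problem* **(VIP)** asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

The extragradient method [15] solves (1) with two projections per step. The projection and contraction methods of He [11] and Sun [19] need only one, and they compute their step length from the current point. Dong et al. [6] added the inertial term of Alvarez and Attouch [2]. Thong, Vinh and Cho [20] added a viscosity term and obtained the scheme

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda Aw_n),\\ d_n=w_n-y_n-\lambda(Aw_n-Ay_n),\qquad \theta_n=(1-\lambda L)\|w_n-y_n\|^2/\|d_n\|^2,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(w_n-\theta_nd_n).\end{cases}\tag{2}$$

Here $f$ is a contraction, and the inertia is limited by the *safeguard*

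$$\alpha_n=\min\{\alpha,\ \epsilon_n/\|x_n-x_{n-1}\|\}.\tag{3}$$

They proved strong convergence for every $\alpha>0$. They tested the method on the problem of Harker and Pang [10], where $A=M=BB^T+S+D$ is random, $S$ is skew-symmetric, $D$ is diagonal and $C=[-5,5]^m$. In [20, Table 2], the choice $\alpha=0.9$ reduces the iteration count by factors between $1.4$ and $8.5$. The convergence theorem does not distinguish between values of $\alpha$, which suggests a question.

*Exactly how much inertia can (2) use on this problem before linear convergence is lost, and what is the rate up to that point?*

General linear rates, such as those in [21], are upper bounds in terms of an error bound constant. Finer results on momentum start from a given region that contains the spectrum [3, 14, 16], or from a given spectral law of a normal matrix [5]. They concern linear recursions. Here $M$ is not normal, the region has to be found, and both $\theta_n$ and $\alpha_n$ depend on the iterates.

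The closest work on the spectrum is that of Hall and Ho [9]. Confirming a prediction of Janik et al. [12], they computed the Brown measure of a self-adjoint element plus an imaginary multiple of a free semicircular element. Applied formally to the infinite measure $dx/(\pi\sqrt x)$ on $(0,\infty)$, their description of the support gives

$$\Omega=\{x+iy:\ x>0,\ x^4y^2\le4x^3-1\}.$$

Their theorem does not locate individual eigenvalues of a matrix, and a single eigenvalue can decide our question.

We prove that, for Gaussian data, $\partial\Omega$ is the limiting outer edge of the spectrum of $m^{-1/3}M$ (Theorem 1). We then answer the question as $m\to\infty$, for $\sigma=\lambda L\le1/3$, $f(x)=\kappa x$ and $\epsilon_n^{1/n}\to1$ (Theorem 2). A fixed $\alpha<1$ multiplies the asymptotic speed by $1/(1-\alpha)$. On the scale $1-\alpha\asymp m^{-1/3}$ the rate follows an explicit curve, and linear convergence from all starting points ends at

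$$1-\alpha\sim\frac{\sqrt{12\,\sigma(1-\sigma)}}{5^{5/6}}\;m^{-1/3}.$$

The proof of Theorem 1 follows a resolvent along a characteristic, a technique known from [18] and other work. It also uses fractional moments in the spirit of [1]. The proof of Theorem 2 borrows Kahan's use of the Schur form for nearly Hermitian matrices [13].

Section 2 fixes the model and collects the tools. Section 3 proves the two theorems. Section 4 evaluates the constants.

## 2 Preliminaries

The entries of $B\in\mathbb R^{m\times m}$, and the entries of $S=-S^T$ above the diagonal, are independent standard normal variables. The diagonal matrix $D\ge0$ is independent of them and satisfies $\|D\|\le m^{1/4}$ with probability tending to $1$ ("w.h.p."). Absolute values of normal variables are thus allowed on its diagonal. By conditioning, we treat $D$ as deterministic. Put

$$W=BB^T+D,\qquad M=W+S,\qquad L=\|M\|,\qquad\tau=m^{1/3}.$$

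Almost surely $W$ is positive definite. The eigenvalues of $M$ are almost surely distinct, because the discriminant is a nonzero polynomial in $(B,S)$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The symbols $O$, $o$ and $\asymp$ refer to $m\to\infty$.

**Lemma 1** [7, 8] *We have $\|B\|/\sqrt m\to2$ in probability, and $\mathbb E\|YBY\|\le2\|Y\|\|Y\|_2$ for every fixed real symmetric $Y$.*

Since $S$ has the law of $(B-B^T)/\sqrt2$, it follows that w.h.p. $\|S\|=O(\sqrt m)$ and $L=(4+o(1))m$.

**Lemma 2** *The strictly upper triangular part of a $j\times j$ matrix $Y$ has norm at most $\lceil\log_2j\rceil\|Y\|$.*

*Proof* Repeated halving of the index set writes this part as a sum of $\lceil\log_2j\rceil$ matrices. Each consists of blocks of $Y$ in disjoint rows and disjoint columns. □

Square roots are principal. On $\mathbb S=\mathbb C\setminus(-\infty,0]$ define

$$Z(\omega)=\omega^{-1/2}-\omega,\qquad K(\omega)=\frac1{2|\omega|\operatorname{Re}\sqrt\omega}.$$

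For $a>0$ put

$$\Gamma(a)=\frac a2-\max_{z\in\Omega}\operatorname{Re}\sqrt{\frac{a^2}4-z},\qquad a_*=\frac{\sqrt{48}}{5^{5/6}}.\tag{4}$$

**Lemma 3**

(1) *$Z(\{K=1\})=\partial\Omega$ and $Z(\{K<1\})\supset\mathbb C\setminus\Omega$.*

(2) *The maximum in (4) is positive and is attained on $\partial\Omega$. For $\gamma<a/2$, we have $\gamma<\Gamma(a)$ if and only if*

$$y^2<b^2(x-s),\quad\forall x+iy\in\Omega,\tag{5}$$

*with $b=a-2\gamma$ and $s=\gamma(a-\gamma)$. Moreover, $\Gamma(a)$ has the sign of $a-a_*$.*

*Proof* (1) Let $\zeta=\sqrt\omega=u+iv$. If $2u|\zeta|^2=1$, then $Z=|\zeta|^2-4iuv$. So $x=1/(2u)$ and $y^2=16u^2v^2=(4x^3-1)/x^4$, which parametrizes $\partial\Omega$.

The set $\{2u|\zeta|^2\ge1\}$ is closed and omits $0$, and $Z\to\infty$ as $\zeta\to\infty$. Hence $Z(\{K\le1\})$ is closed. Thus $Z(\{K<1\})\setminus\Omega$ is open and closed in the connected set $\mathbb C\setminus\Omega$. It contains $Z(1)=0$.

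(2) On $\Omega$ we have $y^2\le3$. The function being maximized therefore tends to $0$ at infinity in $\Omega$. It is positive off the real axis and increases with $|y|$, which proves the first assertion. For $t>0$,

$$\operatorname{Re}\sqrt\zeta<t\iff(\operatorname{Im}\zeta)^2<4t^2(t^2-\operatorname{Re}\zeta),$$

and likewise with $\le$. Taking $t=a/2-\gamma$ gives (5). Finally, $y^2/x=4x^{-2}-x^{-5}$ on $\partial\Omega$, and its maximum is $a_*^2$, attained at $x^3=5/8$. □

Since $\Omega$ is closed and $y$ is bounded on it, (5) is an open condition on $(b,s)$ with $b>0$.

The next lemma allows the inertial parameter to vary arbitrarily, which is how we will control the safeguard.

**Lemma 4** *Let $P>0$ and $0<\varepsilon\le1$. Consider the complex recursion*

$$\xi_{n+1}=\frac{\Lambda_n}{1+\Lambda_n}\big(\xi_n+\alpha_n(\xi_n-\xi_{n-1})\big),\quad n\ge0,$$

*under one of the following assumptions:*

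(a) *$0\le\alpha_n\le1$ and $|\Lambda_n-P|\le(1-\varepsilon)\sqrt P$;*

(b) *$0\le\alpha_n\le1-\eta$ and $|\Lambda_n-1/k|\le\ell$, where $0<\eta\le1$, $\operatorname{Re}(1/k)=P$ and*

$$(\operatorname{Im}k)^2\le(1-\varepsilon)\eta^2\operatorname{Re}k,\qquad16\ell^2\le\varepsilon\eta P.$$

*Then $|\xi_n|\le c_0\rho_0^n(|\xi_0|+|\xi_{-1}|)$, where $c_0$ and $\rho_0<1$ do not depend on the sequences.*

*Proof* It suffices to bound $\sum|\xi_n|^2$ by a constant times $|\xi_0|^2+|\xi_{-1}|^2$. Applied from every starting index, such a bound shows that the tails of the series shrink by a fixed factor every two steps.

Put $\Delta_n=\xi_n-\xi_{n-1}$, $p_n=\alpha_n\Delta_n$, $e_{n+1}=p_n-\Delta_{n+1}$ and $V_n=|\xi_n|^2+P|\Delta_n|^2$. Then $\xi_{n+1}=\Lambda_ne_{n+1}$, so we only need to bound $\sum|e_n|^2$ by a constant times $V_0$. Expanding $|\xi_{n+1}-\Delta_{n+1}|^2$ and $|e_{n+1}+\Delta_{n+1}|^2$ gives

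$$V_n-V_{n+1}=(1-\alpha_n^2)P|\Delta_n|^2+P|e_{n+1}|^2+|\Delta_{n+1}|^2-2\operatorname{Re}\big[(\Lambda_n-P)e_{n+1}\bar\Delta_{n+1}\big].\tag{6}$$

Under (a), the right side is at least $\varepsilon P|e_{n+1}|^2$, and we are done.

Under (b), put $\hat\alpha=1-\eta$, $Q=\operatorname{Im}(1/k)$ and $J_n=\operatorname{Im}(e_n\bar\Delta_n)$. Let $\Sigma_\Delta,\Sigma_e,\Sigma_J$ be the sums of $|\Delta_n|^2,|e_n|^2,|J_n|$ over $1\le n\le N$. Sum (6) over $0\le n<N$, using $2\ell|e||\Delta|\le\ell^2|e|^2+|\Delta|^2$ and $V_N\ge P|\Delta_N|^2$. This gives

$$(1-\hat\alpha^2)P\,\Sigma_\Delta+(P-\ell^2)\Sigma_e\le V_0+2|Q|\Sigma_J.\tag{7}$$

For $n\ge1$ we have $\Delta_{n+1}=\Lambda_ne_{n+1}-\Lambda_{n-1}e_n$. Hence

$$e_{n+1}=e_n+k\Delta_{n+1}+r_n,\qquad|r_n|\le\ell|k|(|e_n|+|e_{n+1}|).$$

Also $J_{n+1}=\operatorname{Im}(e_{n+1}\bar p_n)=-\operatorname{Im}(\Delta_{n+1}\bar p_n)$. Multiplying by $\bar p_n$ and taking imaginary parts, we get

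$$(1+\operatorname{Re}k)J_{n+1}=\alpha_nJ_n+(\operatorname{Im}k)\operatorname{Re}(\Delta_{n+1}\bar p_n)+\operatorname{Im}(r_n\bar p_n).$$

Therefore

$$\eta\Sigma_J\le|J_1|+\hat\alpha|\operatorname{Im}k|\Sigma_\Delta+2\ell|k|\sqrt{\Sigma_\Delta\Sigma_e}.$$

We have $|Q\operatorname{Im}k|=Q^2|k|^2\le(1-\varepsilon)\eta^2P$ and $1-\hat\alpha^2-2\hat\alpha(1-\varepsilon)\eta\ge\varepsilon\eta$. So (7) yields

$$\varepsilon\eta P\,\Sigma_\Delta+(P-\ell^2)\Sigma_e-4\ell\sqrt{P\Sigma_\Delta\Sigma_e}\le V_0+2|Q||J_1|/\eta.$$

The left side is at least $(P-\ell^2-4\ell^2/(\varepsilon\eta))\Sigma_e\ge P\Sigma_e/2$. Since $|1+\Lambda_0|\ge3/4$, the right side is at most a constant times $V_0$. □

## 3 Main results

We study (2) in the following setting.

**Algorithm 1** Let $A=M$, and let $C\subset\mathbb R^m$ be closed and convex with $0$ in its interior.

*Initialization:* Fix $\sigma\in(0,1)$, independent of $m$, and set $\lambda=\sigma/L$. Take $\alpha\in[0,1)$ and $f(x)=\kappa x$ with $0\le\kappa<1$. Choose $\beta_n\in(0,1)$ and $\epsilon_n>0$ with

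$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\sum\epsilon_n<\infty,\qquad\epsilon_n^{1/n}\to1.$$

*Iteration:* From $x_0,x_1\in\mathbb R^m$, apply (2) and (3) without a stopping test. Read $\alpha_n=\alpha$ if $x_n=x_{n-1}$, and $\theta_nd_n=0$ if $d_n=0$.

The unique solution of (1) is $0$. By [20, inequality (11)], $\|w_n-\theta_nd_n\|\le\|w_n\|$. Hence

$$\|x_{n+1}\|\le(1-(1-\kappa)\beta_n)\|x_n\|+\epsilon_n,\tag{8}$$

and $x_n\to0$. The quantity to be determined is

$$\rho=\sup_{x_0,x_1}\ \limsup_{n\to\infty}\|x_n\|^{1/n}\le1.$$

We call the safeguard *active* at step $n$ if $\alpha_n<\alpha$. In that case $\|x_n-x_{n-1}\|>\epsilon_n$. A run in which this happens infinitely often has $\limsup\|x_n\|^{1/n}=1$.

We begin with the spectrum. For $\omega\in\mathbb S$ put

$$G_m(\omega)=\tau^{-1}\operatorname{tr}(W+\tau\omega)^{-1},\qquad Z_m(\omega)=G_m(\omega)-\omega,\qquad K_m(\omega)=\|(W+\tau\omega)^{-1}\|_2^2.$$

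**Lemma 5** *In probability, $Z_m\to Z$ and $K_m\to K$ locally uniformly on $\mathbb S$, together with their first derivatives. Moreover, w.h.p.*

$$|\langle Sv,v\rangle|\le12\,m^{1/4}(\langle Wv,v\rangle+\tau)^{1/4}\quad\text{for all unit }v\in\mathbb C^m.\tag{9}$$

*Proof* For $s\ge1$ let $R=(BB^T+s)^{-1}$ and $\psi=\operatorname{tr}R$. Changing one column of $B$ changes $\psi$ by at most $1/s$. The Efron–Stein inequality [4] gives $\operatorname{Var}\psi\le m/s^2$. Gaussian integration by parts in $m-s\psi=\sum_{i,j}B_{ij}(RB)_{ij}$ gives

$$m=\mathbb E\big[s\psi^2+s\psi-\operatorname{tr}(BB^TR^2)\big].$$

Since $0\le\operatorname{tr}(BB^TR^2)\le\psi$, we obtain

$$\mathbb E\psi^2\le m/s\le\mathbb E\psi^2+\mathbb E\psi.$$

Adding $D$ lowers the trace by at most $\psi\|D\|/s$. Taking $s=\tau\omega$, we see that $G_m(\omega)\to\omega^{-1/2}$ in probability for each $\omega>0$.

On compact subsets of $\mathbb S$ we have $|G_m|=O(G_m(1))$. Vitali's theorem, applied along almost surely convergent subsequences, makes the convergence locally uniform. The assertion on $K_m$ follows because $-K_m(\omega)$ is the divided difference of $G_m$ at $(\omega,\bar\omega)$, and divided differences are holomorphic in both variables.

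Now let $s=2^j\tau$, $j\ge0$, and $Y=(W+s)^{-1/2}$. By Chebyshev's inequality, $\|Y\|_2^2\le2\sqrt{m/s}$ except with probability $1/s$. Given such a $Y$, Lemma 1 gives $\mathbb E\|YSY\|\le4(\tau/s)^{3/4}$. The Gaussian Poincaré inequality [4] gives $\operatorname{Var}\|YSY\|\le2/s^2$. Thus $\|YSY\|\le5(\tau/s)^{3/4}$ except with probability $2s^{-1/2}\tau^{-3/2}$.

The exceptional probabilities sum over $j$ to $o(1)$. To get (9), choose $s$ between $\langle Wv,v\rangle+\tau$ and twice this number. □

From now on, $\delta=(\log m)^{-2}$.

**Lemma 6** *Fix $c_1\ge1$. Let $R_0$ be a deterministic invertible complex matrix with $\|R_0\|\le c_1/\tau$, and suppose that $u_0=\|R_0\|_2^2$ lies in $[1/c_1,1-\delta]$. There is $c_2=c_2(c_1)>0$ such that, for large $m$ and with probability at least $1-\exp(-c_2\tau^{1/4})$, the inverse $R=(R_0^{-1}+S-\operatorname{tr}R_0)^{-1}$ exists and*

$$\frac23\cdot\frac{u_0}{1-u_0}\le\|R\|_2^2\le\frac{2u_0}{1-u_0}.$$

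*Proof* Let $S_t$ be a skew-symmetric Brownian motion with $S_1=S$. Put

$$R_t=(R_0^{-1}+S_t-t\operatorname{tr}R_0)^{-1},\quad\varphi=\operatorname{tr}R_t-\operatorname{tr}R_0,\quad u=\operatorname{tr}R_tR_t^*,\quad v=\operatorname{tr}(R_tR_t^*)^2.$$

Initially $v\le c_1^2\tau^{-2}$. Stop at time $1$, or earlier if one of the inequalities

$$|\varphi|<1,\qquad|1/u-1/u_0+t|<\delta/2,\qquad v<\tau^{-1}\tag{10}$$

fails. Up to that time $R_t$ exists, $\|R_t\|\le v^{1/4}\le\tau^{-1/4}$ and $1/u=O(1)$. Also $u\le2/(1/u_0-t)$, so $\int u\,dt\le2\log(1/\delta)$.

For any matrix $Y$ we have $dS\,Y\,dS=(Y^T-\operatorname{tr}Y)\,dt$. Itô's formula gives

$$dR=-R\,dS\,R+(RR^TR-\varphi R^2)\,dt.$$

By Hölder's inequality for Schatten norms, the drifts satisfy

$$|\operatorname{drift}\varphi|\le u|\varphi|+u\|R\|,\qquad|\operatorname{drift}u-u^2|\le2|\varphi|\|R\|u+3v,$$

$$\operatorname{drift}v\le(16u+4|\varphi|\|R\|)\,v.$$

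For $u$ we used that the second-order term equals $u^2-\operatorname{tr}(R^*R(RR^*)^T)$. For $v$ there are six second-order terms $\pm(\operatorname{tr}Y_1Y_2^T-\operatorname{tr}Y_1\operatorname{tr}Y_2)$. Here $Y_1,Y_2$ are words in $R,R^*$ of lengths $(2,4)$ or $(3,3)$, so each term is at most $2uv$ in modulus.

The quadratic variation of $\operatorname{tr}(Y\,dS)$ is at most $2\|Y\|_2^2\,dt$. The matrices $Y$ that occur for $\varphi$, $u$ and $v$ satisfy

$$\|R^2\|_2\le\sqrt v,\qquad\|RR^*R\|_2\le\|R\|\sqrt v,\qquad\|(RR^*)^2R\|_2\le\|R\|v.$$

Hence the stopped martingale parts of $\varphi$, $1/u$ and $\log v$ have quadratic variation $O(\tau^{-1/2})$. By the exponential martingale inequality, all three stay below $\tau^{-1/8}$ in modulus with the stated probability.

On this event Gronwall's inequality gives $\varphi=O(\delta^{-2}\tau^{-1/8})$. The drift of $1/u$ is $-1+O(\tau^{-1/4})$, so $1/u-1/u_0+t=O(\tau^{-1/8})$. The drift of $\log v$ is at most $16u+O(1)$, so $v=O(\delta^{-32}\tau^{-2})$. Thus (10) holds up to $t=1$ for large $m$. Its middle inequality gives the conclusion, because $1/u_0-1\ge\delta$. □

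**Lemma 7** *Uniformly in $z\in\mathbb C$, we have $\mathbb E\log^+\|(M-z)^{-1}\|_2=O(\log m)$.*

*Proof* Let $p$ be a nonzero polynomial in independent standard normal variables, of degree at most $2$ in the variable $\xi$. Given the other variables, $\partial_\xi p/p$ is a sum of at most two terms $1/(\xi-r)$ with $r\in\mathbb C$. So $\mathbb E|\partial_\xi p/p|^{1/2}$ is bounded by an absolute constant.

This applies to $\det B$. It also applies to $\det(M-z)$, because $\det(Y+bb^T)=\det Y+b^T(\operatorname{adj}Y)b$ is quadratic in a column $b$ of $B$. With $R=(M-z)^{-1}$, the logarithmic derivatives are, up to sign, the entries of

$$Y_1=R-R^T,\qquad Y_2=(R+R^T)B,\qquad Y_3=B^{-1}.$$

Thus $\mathbb E\|Y_i\|_2^{1/2}=O(m^2)$, and Jensen's inequality gives $\mathbb E\log(1+\|Y_i\|_2)=O(\log m)$. Finally, $2R=Y_1+Y_2Y_3$. □

**Theorem 1** *For every $\varepsilon>0$, the following statements hold w.h.p.*

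(a) *Every eigenvalue of $m^{-1/3}M$ of modulus at most $1/\varepsilon$ is within $\varepsilon$ of $\Omega$.*

(b) *Every point of $\partial\Omega$ of modulus at most $1/\varepsilon$ is within $\varepsilon$ of an eigenvalue of $m^{-1/3}M$.*

(c) *Every eigenvalue $x+iy$ of $m^{-1/3}M$ satisfies $x>0$ and $|y|\le12(x+1)^{1/4}$.*

*Proof* Part (c) is (9) applied to an eigenvector. By compactness, it suffices to prove (a) and (b) near one point at a time.

**Claim 1.** Fix a closed disc in $\mathbb S$. W.h.p., for all $\omega$ in the disc with $K_m(\omega)\le1-\delta$, the inverse $R(\omega)=(M-\tau Z_m(\omega))^{-1}$ exists and

$$\frac12\cdot\frac{K_m(\omega)}{1-K_m(\omega)}\le\|R(\omega)\|_2^2\le\frac{3K_m(\omega)}{1-K_m(\omega)}.\tag{11}$$

Condition on $B$. By Lemma 5 we may assume that, on the disc, $K_m$ is bounded below and $K_m,Z_m$ are Lipschitz, uniformly in $m$. Apply Lemma 6 with $R_0=(W+\tau\omega)^{-1}$ at the $O(m^4)$ points of an $m^{-2}$-net of the set in question. A Neumann series extends the bounds to the whole set.

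**Claim 2.** Every $z_0\notin\Omega$ has a neighbourhood that w.h.p. contains no eigenvalue of $M/\tau$.

By Lemma 3, $z_0=Z(\omega_0)$ with $K(\omega_0)<1$. Take a small closed disc about $\omega_0$ on which $K<1$, with $Z\ne z_0$ on its boundary. By Lemma 5 and Rouché's theorem, its image under $Z_m$ w.h.p. contains a fixed neighbourhood of $z_0$. Now use Claim 1.

**Claim 3.** If $z_*\in\partial\Omega$, then every open disc $U$ centred at $z_*$ w.h.p. contains an eigenvalue of $M/\tau$.

By Lemma 7 and Markov's inequality, w.h.p. the integral of $\log^+\|(M-\tau z)^{-1}\|_2$ over $U$ is at most $(\log m)^{3/2}$. Suppose that this holds and that $U$ contains no eigenvalue. Then the integrand is subharmonic in $U$. On the concentric disc $U'$ of half the radius, it follows that

$$\log\|(M-\tau z)^{-1}\|_2=O((\log m)^{3/2}).\tag{12}$$

Write $z_*=Z(\omega_*)$ with $K(\omega_*)=1$. Put $\omega_0=(1+t)\omega_*$ and $r=t|\omega_*|$. Fix $t>0$ so small that the closed disc $|\omega-\omega_0|\le3r$ lies in $\mathbb S$ and is mapped into $U'$ by $Z$. W.h.p. it is also mapped into $U'$ by $Z_m$.

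The function $K$ is positively homogeneous of degree $-3/2$, so $K(\omega_0)<1<K((1-t)\omega_*)$. Let $r_1<r_2$ be the least radii for which the maximum of $K_m$ on the closed disc about $\omega_0$ equals $1-12\delta$ and $1-\delta$, respectively. By Lemma 5, w.h.p. $r_1$ is bounded away from $0$ and $r_2\le2r$. The derivative of $K_m$ in the direction of the origin is also bounded away from $0$. Therefore $r_2-r_1=O(\delta)$.

Let $F(s)=\max_{|\omega-\omega_0|\le s}\|R(\omega)\|_2^2$. By (11),

$$1\le F(r_1)\le\frac1{4\delta},\qquad F(r_2)\ge\frac{1-\delta}{2\delta}.$$

The function $R$ is holomorphic on the disc of radius $3r$. Hadamard's three-circles theorem and (12) give

$$\log(2-2\delta)\le\log\frac{F(r_2)}{F(r_1)}\le\frac{\log(r_2/r_1)}{\log(3r/r_1)}\log F(3r)=O\big(\delta(\log m)^{3/2}\big).$$

The right side tends to $0$, which is a contradiction for large $m$. □

We now return to Algorithm 1. Put

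$$X=\lambda M,\qquad h=\frac{\sigma(1-\sigma)}{4m^{2/3}}.$$

W.h.p. $(1-\sigma)\lambda\tau=(1+o(1))h$. Choose $r_0>0$ such that $w-Xw\in C$ whenever $\|w\|\le r_0$. For $\|w_n\|\le r_0$ we have $w_n-\theta_nd_n=T(w_n)$, where

$$T(w)=w-\theta(w)X(I-X)w,\qquad\theta(w)=(1-\sigma)\frac{\|Xw\|^2}{\|(I-X)Xw\|^2}.$$

We use the same formula for $\theta$ on $\mathbb C^m$, and set $\theta(0)=1-\sigma$.

Order the eigenvalues $\nu_1,\dots,\nu_m$ of $X$ so that $t_j=\operatorname{Re}\nu_j$ is nondecreasing. Let $E_j\subset\mathbb C^m$ be spanned by the first $j$ eigenvectors. Let $\Pi_j$ be the projection onto $E_j$ along the remaining ones.

**Lemma 8** *W.h.p., for all $j$ and all $w\in E_j$,*

$$(1-N_j)^2\le\frac{1-\sigma}{\theta(w)}\le1+O(1/m),$$

*where $N_j=\|X|_{E_j}\|$ satisfies $N_j\le(1+o(1))t_j+m^{-2/3}\log^2m$.*

*Proof* The lower bound holds because $Xw\in E_j$. For a unit vector $v$, the inequality $\lambda\|W\|\le1$ gives

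$$\|Xv\|^2\le2\lambda\langle Wv,v\rangle+2\lambda^2\|S\|^2.$$

Hence $\|(I-X)v\|^2\le1+2\lambda^2\|S\|^2$, which is the upper bound.

The Hermitian and skew-Hermitian parts of $X|_{E_j}$ are the compressions of $\lambda W$ and $\lambda S$. By (9), the latter has norm $s_j=O(m^{-1/2}(N_j+m^{-2/3})^{1/4})$. In a Schur basis the diagonal of $X|_{E_j}$ has norm at most $t_j+s_j$. Its strictly upper triangular part is twice that of the skew-Hermitian part. Lemma 2 and Young's inequality give

$$N_j\le t_j+O(s_j\log m)\le t_j+\frac{N_j}{\log m}+O\big(m^{-2/3}\log^{5/3}m\big).\qquad\square$$

**Lemma 9** *Let $\sigma\le1/3$, and let $b>0$ and $s\ge0$ satisfy (5). Then w.h.p. the following holds. Suppose that $1\le g\le1+sh$ and that, for all large $n$,*

$$x_{n+1}=gT\big(x_n+\alpha_n(x_n-x_{n-1})\big)+e_n,\qquad0\le\alpha_n\le1-b\sqrt h,$$

*where $\|e_n\|\le\delta_n(\|x_n\|+\|x_{n-1}\|)$ and $\delta_n\to0$. Then $\limsup\|x_n\|^{1/n}<1$.*

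*Proof* By (5) and Theorem 1(a), (c), there is $\varepsilon\in(0,1/2)$ such that w.h.p. every eigenvalue $x+iy$ of $M/\tau$ satisfies

$$y^2\le(1-2\varepsilon)b^2(x-s-\varepsilon).\tag{13}$$

In particular $h=O(t_j)$. Together with Theorem 1(c), this gives

$$h+|\operatorname{Im}\nu_j|=O\big(m^{-1/2}t_j^{1/4}\big)=O(t_j).\tag{14}$$

**Claim 1.** Fix $j$ and any sequence $\hat\theta_n\in\theta(E_j)$. Then Lemma 4 applies to

$$\xi_{n+1}=g\big(1-\hat\theta_n\nu_j(1-\nu_j)\big)\big(\xi_n+\alpha_n(\xi_n-\xi_{n-1})\big).\tag{15}$$

Here $1/(1+\Lambda_n)=1-g+g\hat\theta_n\nu_j(1-\nu_j)$. Write $t=t_j$, so that $t\le\sigma$.

*Case 1: $t\ge m^{-3/8}$.* By (14), $1/(1+\Lambda_n)=\hat\theta_nt(1-t)+o(t^{3/2})$. By Lemma 8, $\Lambda_n$ is within $o(t^{-1/2})$ of the interval

$$\Big[\frac{1-t}{(1-\sigma)t}-1,\ \frac1{(1-\sigma)t(1-t)}-1\Big].$$

Its half-length is $(2-t)/(2(1-\sigma)(1-t))\le15/8$. Its midpoint $P\asymp1/t$ decreases in $t$, so

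$$P\ge\frac12\Big(\frac1\sigma+\frac1{\sigma(1-\sigma)^2}\Big)-1\ge\frac{31}8.$$

Since $15/8<0.96\sqrt{31/8}$, we have $|\Lambda_n-P|\le0.97\sqrt P$ for large $m$. So Lemma 4(a) applies.

*Case 2: $t<m^{-3/8}$.* Put $k=(1-\sigma)\nu_j-(g-1)$ and $\eta=b\sqrt h$. By (13) and (14),

$$\operatorname{Re}k\asymp|k|\asymp t,\qquad(\operatorname{Im}k)^2\le(1-\varepsilon)\eta^2\operatorname{Re}k.$$

Lemma 8 gives $1/(1+\Lambda_n)=k+O(t^2\log^2m)$. Hence $|\Lambda_n-1/k|\le\ell$ with $\ell=O(\log^2m)$. On the other hand, $\eta\operatorname{Re}(1/k)\asymp m^{-1/3}/t\ge m^{1/24}$. So Lemma 4(b) applies for large $m$.

**Claim 2.** The scalar estimates imply the lemma.

Here $M$ is fixed, and constants may depend on it. Let $\xi_n^j$ be the $j$th coordinate of $x_n$ in the eigenbasis, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$. The function $\theta$ is smooth away from $0$ and homogeneous of degree $0$. Thus

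$$|\theta(w)-\theta(\Pi_jw)|\,\|\Pi_jw\|\le c\,\|w-\Pi_jw\|.$$

It follows that $\xi_n^j$ satisfies (15) with $\hat\theta_n=\theta(\Pi_jw_n)$, up to an error of modulus at most

$$c\sum_{i>j}\big(|\xi_n^i|+|\xi_{n-1}^i|\big)+c\|e_n\|.$$

Let $\rho_1<1$ exceed the $m$ rates supplied by Claim 1. Put $Y_j=\max_{n_0-1\le n\le N}\rho_1^{-n}|\xi_n^j|$. Variation of constants gives

$$Y_j\le c(n_0)+c\sum_{i>j}Y_i+c\Big(\sup_{n\ge n_0}\delta_n\Big)\sum_iY_i,$$

where $c$ is independent of $n_0$ and $N$, and $c(n_0)$ is independent of $N$. Downward induction on $j$ removes the middle term at the cost of larger constants. For large $n_0$, the last term can then be absorbed after summing over $j$. So $\sum_jY_j$ is bounded independently of $N$. □

**Theorem 2** *In Algorithm 1 let $\sigma\le1/3$, and let $\alpha=\alpha(m)$ be deterministic with*

$$\frac{1-\alpha}{\sqrt h}\to a\in(0,\infty].$$

*Then the following statements hold w.h.p.*

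(i) *If $a=\infty$, in particular if $\alpha$ is fixed, then*

$$1-\rho=(1+o(1))\,\frac{\sigma(1-\sigma)}{4^{4/3}(1-\alpha)\,m^{2/3}}.$$

(ii) *If $a_*<a<\infty$, then $1-\rho=(\Gamma(a)+o(1))\sqrt h$, and $\Gamma(a)>0$.*

(iii) *If $a<a_*$, then in some run the safeguard is active infinitely often, and $\rho=1$.*

*In cases* (i) *and* (ii)*, the safeguard is active only finitely often in every run. Part* (iii)*, and the lower bounds on $\rho$ in* (i) *and* (ii)*, hold for every $\sigma\in(0,1)$.*

*Proof* Write $\eta=1-\alpha$.

**Claim 1.** If $a>a_*$, the safeguard is eventually inactive in every run.

By (8), $w_n\to0$. So for large $n$,

$$x_{n+1}=T(w_n)+\beta_n(\kappa x_n-T(w_n)).\tag{16}$$

Apply Lemma 9 with $s=0$ and a fixed $b\in(a_*,a)$. It shows that $x_n\to0$ geometrically. Since $\epsilon_n^{1/n}\to1$, the claim follows.

**Claim 2.** The upper bounds on $\rho$ in (i) and (ii) hold.

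For small $\gamma>0$ put $\tilde x_n=(1-\gamma)^{-n}x_n$. We use Claim 1, (16) and the homogeneity of $T$. They show that $\tilde x_n$ eventually satisfies the recursion in Lemma 9, with constant inertia $\tilde\alpha$ and gain $g$ given by

$$\tilde\alpha=\frac\alpha{1-(1+\alpha)\gamma},\qquad g=1+\frac{\gamma(\eta-\gamma)}{(1-\gamma)^2}.$$

If $2\gamma<\eta$, then $1-\tilde\alpha\ge\eta-2\gamma$. Whenever Lemma 9 applies, we conclude that $\rho\le1-\gamma$.

In case (ii), take $\gamma=\gamma_0\sqrt h$ with $0<\gamma_0<\Gamma(a)$. By Lemma 3, condition (5) holds for some $b<a-2\gamma_0$ and $s>\gamma_0(a-\gamma_0)$. So Lemma 9 applies.

In case (i), take $\gamma=s_0h/\eta$ with $0<s_0<s<4^{-1/3}$. Then $g-1=(s_0+o(1))h$ and $(1-\tilde\alpha)/\sqrt h\to\infty$. Since $x\ge4^{-1/3}$ on $\Omega$, condition (5) holds for large $b$. So Lemma 9 applies again.

**Claim 3.** For every $\sigma\in(0,1)$, there is an eigenvalue whose linear recursion has the asserted rate.

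Let $z_*\in\partial\Omega$ attain the maximum in (4) if $a<\infty$, and let $z_*=4^{-1/3}$ otherwise. By Theorem 1(b), w.h.p. $X$ has an eigenvalue $\nu$ with

$$k:=(1-\sigma)\nu=(z_*+o(1))h.$$

Write the roots of $r^2=(1-k)((1+\alpha)r-\alpha)$ as $r_i=1-\gamma_i$. Then

$$\gamma_i^2-(\eta+(1+\alpha)k)\gamma_i+k=0.$$

If $a<\infty$, this gives $\gamma_{1,2}=\big(a/2\mp\sqrt{a^2/4-z_*}+o(1)\big)\sqrt h$. The square root has positive real part by Lemma 3. If $a=\infty$, it gives $\gamma_1\sim k/\eta$ and $\gamma_2\sim\eta$. In both cases there is $c_3>0$ with

$$|\gamma_1|\le|\gamma_2|,\qquad|r_1|-|r_2|\ge c_3\sqrt h,\tag{17}$$

and

$$1-|r_1|=\begin{cases}(\Gamma(a)+o(1))\sqrt h,&a<\infty,\\(4^{-1/3}+o(1))\,h/\eta,&a=\infty.\end{cases}\tag{18}$$

Let $E\subset\mathbb R^m$ be the invariant line or plane that belongs to $\nu$ and $\bar\nu$. By Lemma 8,

$$\theta(w)\nu(1-\nu)=k+O(h^2\log^2m),\quad\forall w\in E.\tag{19}$$

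Choose $n_0$ such that $\sum_{n\ge n_0}\epsilon_n\le r_0/2$, and $\beta_n\le h^2$ for $n\ge n_0$.

**Claim 4.** Some run stays in $E$, satisfies (16) for all $n$, and has $x_{n_0}\ne0$. If $\alpha>0$, we can also require $x_{n_0-1}=x_{n_0}$.

First, $T$ maps $E$ onto $E$. Indeed, for $y\in E\setminus\{0\}$ put $w(t)=((I-tX(I-X))|_E)^{-1}y$. The map $t\mapsto\theta(w(t))$ sends the compact interval $\theta(E\setminus\{0\})$ continuously into itself. At a fixed point we have $T(w(t))=y$.

If $\alpha>0$, prescribe $x_{n_0-1}=x_{n_0}\in E\setminus\{0\}$ and solve (16) backwards in $E$, with $\alpha_n=\alpha$. If $\alpha=0$, start from any $x_1\in E\setminus\{0\}$. Each step of (16) then multiplies the eigencoordinate by a number with positive real part, so $x_{n_0}\ne0$.

These equations are homogeneous. Scale the solution so that $\|x_{n_0}\|\le r_0/2$, and so that $\|w_n\|\le r_0$ and $\alpha\|x_n-x_{n-1}\|\le\epsilon_n$ for $n<n_0$. It is then the beginning of a run of Algorithm 1. By (8), $\|w_n\|\le r_0$ at all later steps.

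**Claim 5.** In this run, either the safeguard is active infinitely often or $\limsup\|x_n\|^{1/n}\ge|r_1|-o(h)$.

Let $\xi_n$ be the eigencoordinate of $x_n$ that belongs to $\nu$, and let $\Delta_n=\xi_n-\xi_{n-1}$. For a state $(\xi,\Delta)$ put

$$u=\gamma_2\xi+r_2\Delta,\qquad v=\gamma_1\xi+r_1\Delta.$$

Let $\mathcal C$ be the set of nonzero states with $|v|\le|u|$. By (17), $\xi\ne0$ on $\mathcal C$, and $(\xi,0)\in\mathcal C$ for every $\xi\ne0$. Also $|v|^2-|u|^2$ is convex in $\Delta$. Thus $\mathcal C$ is preserved when $\Delta$ is multiplied by a number in $[0,1]$.

Every step consists of such a multiplication followed by a step with inertia $\alpha$. If $\alpha=0$ we take the factor to be $0$, which does not change $u=\xi$. By (17), $|\xi|+|\Delta|=O(h^{-1/2})|u|$ on $\mathcal C$. By (16) and (19), for $n\ge n_0$ a step with inertia $\alpha$ maps a state in $\mathcal C$ to

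$$u'=r_1u+e,\qquad v'=r_2v+e,\qquad|e|=O(h^{3/2}\log^2m)|u|.$$

Using (17) once more, we get

$$|u'|\ge(|r_1|-o(h))|u|\ge|v'|.$$

By Claim 4 the state is in $\mathcal C$ at step $n_0$, so it remains there. If the safeguard is eventually inactive, the last inequality can be iterated, and the claim follows.

Claim 5 and (18) give the lower bounds in (i) and (ii). If $a<a_*$, then $\Gamma(a)<0$, so $|r_1|-o(h)>1$. Since $x_n\to0$, the safeguard must then be active infinitely often. This proves (iii). □

## 4 Numerical illustrations

The numbers in this section are evaluations of (4), not simulations.

**Example 1** The function $4/x-1/x^4$, which equals $y^2$ on $\partial\Omega$, is concave and increasing up to $x=1$ and decreasing afterwards. For $1/4\le x^3\le5/8$, its tangent at $x$ therefore lies above its graph. The slope $b^2$ and the zero $s$ of this tangent are

$$b^2=\frac{4(1-x^3)}{x^5},\qquad s=\frac{x(5-8x^3)}{4(1-x^3)}.$$

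Lemma 3 gives the parametrization

$$a=\sqrt{b^2+4s},\qquad\Gamma(a)=\frac{a-b}2.$$

For $a^2\ge13\cdot4^{2/3}$ the leftmost point of $\Omega$ decides, and $\Gamma(a)=a/2-\sqrt{a^2/4-4^{-1/3}}$.

**Table 1** Values of the rate function

| $a$ | 1.812 | 2.443 | 2.817 | 3.35 | 5.723 | 10 |
|---|---|---|---|---|---|---|
| $\Gamma(a)$ | 0 | 0.117 | 0.149 | 0.161 | 0.112 | 0.063 |

Numerically, the maximum is near $a=3.35$. In units of $\sqrt{\sigma(1-\sigma)}\,m^{-1/3}$, the best value of $1-\alpha$ is thus about $1.67$, and the threshold is about $0.906$.

**Example 2** For a symmetric positive definite matrix, the classical choice of inertia is $\alpha=(1-\sqrt k)/(1+\sqrt k)$, where $k$ is the step length times the smallest eigenvalue [17]. By Theorem 1, the smallest real part of an eigenvalue of $M$ is $(4^{-1/3}+o(1))m^{1/3}$. The natural analogue for Algorithm 1 is therefore $k=4^{-1/3}h$. It gives

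$$a=2^{2/3}\approx1.587<a_*\approx1.812.$$

This choice has the right order in $m$. Nevertheless, by Theorem 2(iii), it gives $\rho=1$ w.h.p. for every $\sigma\in(0,1)$.

## 5 Conclusions

We have identified the edge of the spectrum of the Gaussian Harker–Pang matrix near the origin. From it we obtained the exact asymptotic rate and a sharp inertia threshold for the method of [20], including its adaptive step, safeguard and viscosity term.

The upper bounds require $\lambda L\le1/3$, which is used only in Case 1 of Lemma 9. We have not determined the rate for larger steps, at $a=a_*$, or for non-Gaussian entries. The results are asymptotic in $m$ and make no prediction for the particular dimensions tested in [20].
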